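\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rob}{\mathcal{R}}
\newcommand{\tO}{\widetilde{\Omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\i}{\mathrm{i}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Wave equation with hyperbolic boundary condition on a strictly convex obstacle: the best decay rates under boundary feedback}
\author{Claude}
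\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the wave equation in a smooth bounded domain surrounding a convex obstacle with positive curvature. The surface of the obstacle obeys a coupled wave equation with the same speed, and a controller acts on the rest of the boundary. We ask how fast this system can be made to decay when the controller may be chosen freely. Among linear time-invariant controllers with a bounded closed-loop semigroup, the best uniform rate for the norm of classical solutions is exactly $t^{-6}$. It is attained by an infinite-dimensional passive controller. A controller that would give exponential stability if the obstacle were clamped cannot do better than $t^{-3}$. More precisely, a single controller can give the rate $t^{-1/a}$ with the clamped obstacle and the rate $t^{-1/b}$ with the vibrating one if and only if $b\geq 1/6$ and $a+b\geq 1/3$.
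\end{abstract}

{\small\textbf{Keywords.} Wave equation, dynamic Wentzell boundary condition, passive control, polynomial stability, glancing trace estimates.}

\section{Introduction and main results}

\subsection{Background}

Let $O\subset\R^d$, $d\geq2$, be a bounded convex open set whose boundary $\Gamma_0$ is smooth and has positive principal curvatures. Let $\Omega\subset\R^d\setminus\overline O$ be a bounded domain whose smooth boundary is the disjoint union of $\Gamma_0$ and a compact hypersurface $\Gamma_1$. These assumptions hold throughout the paper. The shape of $\Gamma_1$ is arbitrary. The system to be stabilized is
\begin{subequations}\label{eq:plant}
\begin{align}
&\partial_{tt}u-\Delta u=0 &&\text{in }\Omega\times(0,+\infty),\label{eq:bulk}\\
&\partial_{tt}u-\Delta_\Gamma u=-\partial_\nu u &&\text{on }\Gamma_0\times(0,+\infty),\label{eq:membrane}
\end{align}
\end{subequations}
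where $\nu$ is the unit normal pointing out of $\Omega$ and $\Delta_\Gamma$ is the Laplace--Beltrami operator. We call $\Gamma_0$ the membrane. Sensing and actuation take place on $\Gamma_1$ only.

Vanspranghe \cite{Van22} closed the loop with the feedback
\begin{equation}\label{eq:robin}
\partial_\nu u+u=-\alpha\partial_tu\quad\text{on }\Gamma_1\times(0,+\infty),\qquad\alpha>0.
\end{equation}
He obtained the rate $t^{-1/2}$ for the norm of classical solutions under multiplier conditions, whose model case is the region between two nested level sets of a uniformly convex function. Exponential stability was left open.

Later work has mostly concerned other configurations. Parada and Vanspranghe \cite{PV25} found the optimal rate when the membrane itself is damped, complementing the logarithmic bounds of Buffe \cite{Buf17}. They note that their analysis reveals no obstruction to uniform stabilization from $\Gamma_1$. In an annulus, exact observability from $\Gamma_1$ holds when the membrane is faster than the interior and fails when it is slower \cite{BDEM22}; see \cite{CEMZ24} for the faster case around convex obstacles. The case of equal speeds, which is that of \eqref{eq:plant}, is listed as open in \cite{PV25}. On the abstract side, non-uniform decay rates are known for collocated damping \cite{CPSST23} and for some classes of dynamic controllers \cite{Pau19,FP26}.

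Here we make the feedback the unknown. \emph{What is the fastest decay that a controller on $\Gamma_1$ can produce, and is a good absorber of waves also a good damper for the membrane?} We have not found this question in the literature. It presents two difficulties.
\begin{enumerate}
\item A lower bound has to hold for controllers of arbitrary structure, with or without memory.
\item The membrane communicates with $\Gamma_1$ through waves that leave $\Gamma_0$ tangentially. Absorbing these waves efficiently turns out not to be optimal. We return them to the membrane with the right phase, and this has to be done for all its high-frequency modes at once.
\end{enumerate}

\textbf{Notation.} Function spaces are complex. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2$, or of the state space under consideration, with a subscript when needed. Scalar products are linear in the first variable. The positive constants $c$ and $C$ may change from line to line and never depend on the frequency $\omega$.

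\subsection{Main statements}

As in \cite{Van22}, let
\[
H\triangleq L^2(\Omega)\times L^2(\Gamma_0),\qquad V\triangleq\{u\in H^1(\Omega):u_{|\Gamma_0}\in H^1(\Gamma_0)\}.
\]
The space $V$ has the norm of $H^1(\Omega)\times H^1(\Gamma_0)$ and is embedded in $H$ by $u\mapsto(u,u_{|\Gamma_0})$. The energy of \eqref{eq:plant} is
\[
E\triangleq\tfrac12\left\{\|\nabla u\|^2_\Omega+\|\nabla_\Gamma u\|^2_{\Gamma_0}+\|\partial_tu\|_H^2\right\}.
\]

A \emph{controller} consists of a Hilbert space $\mathcal Z$ of internal states $\zeta$, a closed subspace $\mathcal C_0$ of $H^{1/2}(\Gamma_1)\times\mathcal Z$, and a subspace $\mathcal C$ of $H^{1/2}(\Gamma_1)^2\times H^{-1/2}(\Gamma_1)\times\mathcal Z^2$. It imposes the linear relations
\begin{equation}\label{eq:controller}
(u_{|\Gamma_1},\zeta)\in\mathcal C_0,\qquad(u_{|\Gamma_1},\partial_tu_{|\Gamma_1},\partial_\nu u_{|\Gamma_1},\zeta,\dot\zeta)\in\mathcal C.
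\end{equation}
This allows nonlocal boundary conditions, memory, and coupling with other partial differential equations. The feedback \eqref{eq:robin} is an example with $\mathcal Z=\{0\}$.

The \emph{closed loop} \eqref{eq:plant}, \eqref{eq:controller} is an equation $\dot X+\A X=0$ in
\[
\X\triangleq\{[u,v,\zeta]\in V\times H\times\mathcal Z:(u_{|\Gamma_1},\zeta)\in\mathcal C_0\}.
\]
Replacing \eqref{eq:membrane} by $u=0$ on $\Gamma_0$, with the same controller, gives the \emph{clamped loop} $\dot X+\A_DX=0$. Both $\A$ and $\A_D$ are defined in Subsection \ref{sec:prel}.

We call the controller \emph{admissible} if $-\A$ generates a bounded strongly continuous semigroup $\{\S_t\}$ on $\X$. We call it \emph{passive} if there is a continuous nonnegative quadratic form $E_c$ on $\mathcal C_0$ such that $E+E_c$ is equivalent to the squared norm of $\X$ and, along continuously differentiable trajectories of \eqref{eq:controller},
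\begin{equation}\label{eq:passive}
\frac{\d E_c}{\d t}\leq-\re(\partial_\nu u,\partial_tu)_{\Gamma_1}.
\end{equation}

Finally, a loop has \emph{type $b>0$} if it defines a bounded strongly continuous semigroup with
\[
\|\S_t(\A+1)^{-1}\|=O(t^{-1/b}),\qquad t\to+\infty.
\]
It has \emph{type $0$} if it defines an exponentially stable one. Thus rates refer to the norm of solutions, uniformly over data bounded in the graph norm.

\begin{theorem}\label{th:lower}
Consider any admissible controller.
\begin{enumerate}[label=(\roman*)]
\item There is $c>0$ such that $\|\S_t(\A+1)^{-1}\|\geq c\,t^{-6}$ for all $t\geq1$.
\item If the clamped loop has type $a\in[0,1/6)$, there is $c>0$ such that
\[
\|\S_t(\A+1)^{-1}\|\geq c\,t^{-3/(1-3a)}\quad\text{for all }t\geq1.
\]
\end{enumerate}
\end{theorem}

Theorem \ref{th:lower} is proved in Section \ref{sec:lower}. The slow solutions start with the controller at rest, and the lower bounds hold for the velocity of the membrane alone. They are therefore not caused by slow internal states of the controller.

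In particular, no controller stabilizes \eqref{eq:plant} exponentially. Under the multiplier conditions of \cite{Van22}, the clamped loop for \eqref{eq:robin} is exponentially stable by the classical multiplier method \cite{Lag83,Kom94}. In that situation no gain $\alpha$ gives a rate better than $t^{-3}$. Our second result shows that other controllers do, and that every bound in Theorem \ref{th:lower} is attained.

\begin{theorem}\label{th:upper}
For every $a\in[0,1/6]$ there is a passive admissible controller whose clamped loop has type $a$ and whose closed loop has type $1/3-a$. In particular, for $a=1/6$,
\[
c\,t^{-6}\leq\|\S_t(\A+1)^{-1}\|\leq C\,t^{-6}\quad\text{for all }t\geq1.
\]
\end{theorem}

The controller is built in Section \ref{sec:design} and Theorem \ref{th:upper} is proved in Section \ref{sec:resolvent}. A loop of a given type also has every larger type, so the two theorems combine as follows.

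\begin{corollary}
Let $a,b\geq0$. There is a controller whose clamped loop has type $a$ and whose closed loop has type $b$ if and only if
\[
b\geq\tfrac16\quad\text{and}\quad a+b\geq\tfrac13.
\]
When there is one, it can be chosen passive.
\end{corollary}

The exponents have a heuristic explanation. Consider two oscillators
\[
\dot x=\i\omega x+\gamma z,\qquad\dot z=\i\omega z-\gamma x-\beta z.
\]
Their slowest decay rate is comparable to $\min(\beta,\gamma^2/\beta)$, which is largest for $\beta\approx\gamma$. This is the principle of the tuned mass damper \cite{OD28}. In \eqref{eq:plant}, a membrane mode of frequency $\omega$ is coupled to the interior with strength $\gamma\approx\omega^{-1/6}$. Damping the interior at rate $\beta\approx\omega^{-a}\geq\gamma$ then damps the membrane at rate $\omega^{a-1/3}$.

Our controller supplies an exactly resonant interior wave for each high-frequency mode of the membrane. It consists of an additional layer of the same medium, coupled to infinitely many weakly damped oscillators. It is nonlocal and depends on the shape of $O$. We do not know whether a local or memoryless law can attain $t^{-6}$.

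The size of $\gamma$ comes from Proposition \ref{prop:trace}, a frequency-domain relative of Tataru's trace theorems at diffractive boundaries \cite{Tat98}. See also Blair \cite{Bla14}, and Galkowski \cite{Gal16} for similar weights on interior hypersurfaces. The exponents in that proposition are known from this literature. We give a direct proof because we need it for functions that satisfy no boundary condition. The change of unknown $p=u-Wz$ in Section \ref{sec:resolvent} is in the spirit of forwarding \cite{MP96}.

\subsection{Preliminaries and operator model}\label{sec:prel}

Let $L\triangleq-\Delta_\Gamma$ on $\Gamma_0$ and $\Lambda\triangleq L^{1/2}$. Fix a real orthonormal basis $\{e_j\}$ of $L^2(\Gamma_0)$ with $\Lambda e_j=\lambda_je_j$. A function has \emph{spectrum in $I$} if it belongs to $\ran\one_I(\Lambda)$.

The graph of $\A$ consists of the pairs of elements of $\X$ of the form
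\begin{equation}\label{eq:graph}
[u,v,\zeta],\qquad[-v,(-\Delta u,Lu+\partial_\nu u),-\zeta_1],
\end{equation}
with $(u_{|\Gamma_1},v_{|\Gamma_1},\partial_\nu u_{|\Gamma_1},\zeta,\zeta_1)\in\mathcal C$. Here $\Delta u\in L^2(\Omega)$, so $\partial_\nu u$ is defined in $H^{-1/2}$. Let $\X_D\subset\X$ be the subspace where the $\Gamma_0$-components of $u$ and $v$ vanish. The graph of $\A_D$ is defined in the same way within $\X_D$, with $0$ in place of $Lu+\partial_\nu u$. When we say that a loop defines a semigroup, it is understood that its graph is that of an operator.

We use the following criterion. A bounded strongly continuous semigroup on a Hilbert space, with generator $-\A$, has type $b\geq0$ if and only if
\begin{equation}\label{eq:criterion}
\operatorname{sp}(\A)\cap\i\R=\emptyset\quad\text{and}\quad\|(\A+\i\omega)^{-1}\|=O(|\omega|^b)\text{ as }|\omega|\to\infty.
\end{equation}
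See \cite{Pru84} for $b=0$, and \cite{BD08} and \cite[Theorem 2.4]{BT10} for $b>0$.

Let $y(x)\triangleq\operatorname{dist}(x,O)$ and $\Omega_r\triangleq\{0<y<r\}$. Fix $R$ with $\overline\Omega\subset\{y<R-2\}$, and put
\[
\tO\triangleq\Omega_R,\qquad\Sigma\triangleq\{y=R\}.
\]
For $\omega\geq1$ we write
\begin{gather*}
P_\omega\triangleq-\Delta-\omega^2,\qquad\Rob_\omega u\triangleq(\partial_\nu u+u+\i\omega u)_{|\Sigma},\\
\|u\|_{1,\omega}\triangleq\omega\|u\|+\|\nabla u\|,\qquad Q=Q_\omega\triangleq\omega+|L-\omega^2|.
\end{gather*}
Note that $Q\geq\omega$ and $Q\geq\Lambda$. Unless indicated otherwise, $\partial_\nu u$ is taken on $\Gamma_0$ from now on.

We also recall the Rellich identity \cite{Kom94}. For $u\in H^2(\Omega_r)$ and a smooth real vector field $\beta$ with Jacobian matrix $J_\beta$,
\begin{multline}\label{eq:rellich}
\int_{\Omega_r}2\re(J_\beta\nabla u\cdot\nabla\overline u)+(\dive\beta)(\omega^2|u|^2-|\nabla u|^2)\,\d x=2\re(P_\omega u,\beta\cdot\nabla u)\\
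+\int_{\partial\Omega_r}2\re(\partial_\nu u\,\beta\cdot\nabla\overline u)+(\beta\cdot\nu)(\omega^2|u|^2-|\nabla u|^2)\,\d\sigma.
\end{multline}
If $\beta=-\nu$ on $\Gamma_0$ and $\theta=u_{|\Gamma_0}\in H^2(\Gamma_0)$, the contribution of $\Gamma_0$ to the right-hand side is
\begin{equation}\label{eq:rellich0}
-\|\partial_\nu u\|^2+((L-\omega^2)\theta,\theta)\leq-\|\partial_\nu u\|^2+\omega^{-1}\|Q\theta\|^2.
\end{equation}

\section{Trace estimates and lower bounds}\label{sec:lower}

Both theorems rest on the following estimate.

\begin{proposition}\label{prop:trace}
Let $r>0$. For all large $\omega$ and all $u\in H^2(\Omega_r)$ with $\theta=u_{|\Gamma_0}\in H^2(\Gamma_0)$,
\begin{equation}\label{eq:trace}
\omega^{5/6}\|\theta\|+\|\partial_\nu u\|+\omega^{7/6}\|Q^{-1}\partial_\nu u\|\leq C\left\{\N+\omega^{-1/3}\|Q\theta\|\right\},
\end{equation}
where $\N\triangleq\|u\|_{1,\omega}+\|P_\omega u\|$, with norms taken on $\Omega_r$.
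\end{proposition}

The proof uses a multiplier that is a function of $L$. Set
\[
h\triangleq\omega^{-1},\qquad q\triangleq h^2L-1,\qquad\Pi\triangleq\one_{[-1/2,1/2]}(q).
\]
The next lemma controls the resulting commutators.

\begin{lemma}\label{lem:weights}
Let $\mathcal B$ be a differential operator of order two on $\Gamma_0$ with smooth coefficients, and let $B=h^2\Pi\mathcal B\Pi$ act on $\ran\Pi$. Suppose that $\delta\geq h$ and that $g:\R\to(0,\infty)$ satisfies $g(s)\leq(1+|s-t|/\delta)^2g(t)$ for all $s,t$. Then
\[
\|g(q)Bg(q)^{-1}-B\|\leq Ch/\delta.
\]
The constant depends only on $\Gamma_0$ and on bounds for finitely many derivatives of the coefficients of $\mathcal B$.
\end{lemma}

\begin{proof}
The $n$-fold commutator of $L$ with $\mathcal B$ has order at most $n+2$. Hence the $n$-fold commutator of $q/h$ with $B$ has norm at most $C_n$.

Let $\Pi_k=\one_{[k,k+1)}(q/h)$ for $k\in\mathbb Z$. Any operator $T$ with $T=\Pi_jT\Pi_k$ satisfies $\|[q/h,T]\|\geq(|j-k|-2)\|T\|$. Applying this four times gives
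\[
\|\Pi_jB\Pi_k\|\leq C(1+|j-k|)^{-4}.
\]
On $\ran\Pi_j$, the operator $g(q)/g(jh)$ differs from the identity by at most $3h/\delta$. On $\ran\Pi_k$, the operator $g(jh)/g(q)$ differs from it by at most $3(1+|j-k|)^2h/\delta$. Therefore
\[
\|\Pi_j(g(q)Bg(q)^{-1}-B)\Pi_k\|\leq C(1+|j-k|)^{-2}h/\delta,
\]
and Schur's test concludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trace}]
We may take $r\leq1$ as small as we wish. Let $\chi(y)$ be a smooth cutoff equal to $1$ near $0$ and to $0$ near $r$. By \eqref{eq:rellich} and \eqref{eq:rellich0} with $\beta=\chi\nabla y$,
\begin{equation}\label{eq:rough}
\|\partial_\nu u\|\leq C\N+\omega^{-1/2}\|Q\theta\|.
\end{equation}
The other two terms in \eqref{eq:trace} take four steps.

\textbf{Step 1: Reduction to an ordinary differential equation.}
Use the coordinates $x=x'-y\nu(x')$, $x'\in\Gamma_0$. Let $S>0$ be the shape operator of $\Gamma_0$ and $J=\det(1+yS)$. Then
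\[
J^{1/2}(-\Delta)J^{-1/2}=-\partial_y^2+L_y+J^{-1/2}(\partial_y^2J^{1/2}).
\]
Here $L_y$ is a smooth family of symmetric differential operators on $L^2(\Gamma_0)$ with principal symbol $|(1+yS)^{-1}\xi|^2$, and $L_0=L$. Write $L_y=L-y\mathcal B_y$. The principal symbol of $\mathcal B_0$ is $2S\xi\cdot\xi$. By G\aa rding's inequality, for small $r$ and $h$,
\[
B(y)\triangleq h^2\Pi\mathcal B_y\Pi\geq b_0>0\quad\text{on }\ran\Pi,\qquad0\leq y\leq r.
\]
Both $B$ and $B'$ are uniformly bounded, where primes denote $y$-derivatives.

Choose $\psi\in C_c^\infty((-1/2,1/2);[0,1])$ equal to $1$ on $[-1/4,1/4]$, and let
\[
w(y)\triangleq\chi(y)\psi(q)J^{1/2}u(y,\cdot),\qquad G\triangleq q-yB.
\]
The operator $\psi(q)$ is a semiclassical pseudodifferential operator of order $-\infty$ \cite[Theorem 14.9]{Zwo12}, so $\|[\psi(q),\mathcal B_y]\|\leq C\omega$. Thus $w$ solves, in the finite-dimensional space $\ran\Pi$,
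\begin{equation}\label{eq:ode}
-h^2w''+Gw=hf,\qquad\int_0^r\|w\|^2+\|f\|^2\,\d y\leq Ch^2\N^2.
\end{equation}
It vanishes near $r$, and
\begin{equation}\label{eq:cauchy}
w(0)=\psi(q)\theta,\qquad w'(0)=\psi(q)\left(-\partial_\nu u+\tfrac12(\operatorname{tr}S)\theta\right).
\end{equation}

\textbf{Step 2: Multiplier identity.}
Let $\ell=h^{2/3}$ and $\kappa=\max(1,4/b_0)$, and define
\[
\mu\triangleq\kappa(\ell+|q|),\qquad m\triangleq y+\mu,\qquad A\triangleq m^{-1/2}.
\]
Consider
\[
\Phi(y)\triangleq h^2(Aw',w')-\re(AGw,w)-h^2\re(A'w',w)+\tfrac12h^2(A''w,w).
\]
Differentiating and using \eqref{eq:ode}, we get
\begin{multline}\label{eq:Phi}
\Phi'=-\re((2A'G+AG')w,w)+\tfrac12h^2(A'''w,w)\\
+\re([A,G]w,w')-2h\re(Af,w')+h\re(A'f,w).
\end{multline}
The operators on the first line are
\[
-(2A'G+AG')=m^{-3/2}(\mu B+q)+ym^{-1/2}B',\qquad\tfrac12h^2A'''=-\tfrac{15}{16}h^2m^{-7/2}.
\]
Put $g=\mu^{1/2}m^{-3/4}$. As a function of $q$, it satisfies the hypothesis of Lemma \ref{lem:weights} with $\delta=\ell$. Hence
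\[
\re(m^{-3/2}\mu Bw,w)=\re(gBg^{-1}gw,gw)\geq(b_0-Ch^{1/3})\|gw\|^2.
\]
Since $m\geq\mu\geq\kappa\ell$ and $\ell^3=h^2$, we also have
\[
m^{-3/2}|q|+h^2m^{-7/2}\leq(\kappa^{-1}+\kappa^{-3})g^2\leq\tfrac12b_0g^2.
\]
As $ym^{-1/2}\leq1$, the two terms on the first line of \eqref{eq:Phi} add up to at least $-C\|w\|^2$ for small $h$.

For the second line, write $[A,G]=-yA(B-m^{1/2}Bm^{-1/2})$. Lemma \ref{lem:weights} applies to $m^{1/2}$ with $\delta=\ell+y/\kappa$ and gives
\[
y\|B-m^{1/2}Bm^{-1/2}\|\leq Ch.
\]
Moreover $h\|A'\|\leq h\ell^{-3/2}=1$. Integrating \eqref{eq:Phi} over $(0,r)$, we obtain
\begin{equation}\label{eq:Phi0}
\Phi(0)\leq C(h^2\N^2+h\N I),\qquad I^2\triangleq\int_0^r\|hAw'\|^2\,\d y.
\end{equation}

\textbf{Step 3: Estimate of the Cauchy data.}
Let
\[
\tau_0=h\mu^{-5/4}w(0),\qquad\tau_1=h\mu^{-1/4}w'(0),\qquad\tau^2=\|\tau_0\|^2+\|\tau_1\|^2.
\]
Multiplying \eqref{eq:ode} by $m^{-1}w$ and integrating by parts gives
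\[
I^2=-\re(\mu^{1/2}\tau_1,\tau_0)+\re\int_0^r(hAw',hm^{-3/2}w)-(m^{-1}(Gw-hf),w)\,\d y.
\]
The operators $\mu^{1/2}$, $hm^{-3/2}$, $hm^{-1}$ and $m^{-1}G$ are uniformly bounded on $\ran\Pi$. Thus $I\leq C(h\N+\tau)$. On the other hand,
\begin{align*}
\Phi(0)&=\|\tau_1\|^2+\tfrac12\re(\tau_1,\tau_0)+\tfrac38\|\tau_0\|^2-(\mu^{-1/2}qw(0),w(0))\\
&\geq\tfrac18\tau^2-h^{8/3}\|Q\theta\|^2,
\end{align*}
because $\mu^{-1/2}\leq h^{-1/3}$ and $|q|\leq h^2Q\leq h^3Q^2$. Together with \eqref{eq:Phi0}, this proves
\begin{equation}\label{eq:weighted}
\|\mu^{-5/4}w(0)\|+\|\mu^{-1/4}w'(0)\|\leq C\left\{\N+\omega^{-1/3}\|Q\theta\|\right\}.
\end{equation}

\textbf{Step 4: Conclusion.}
Where $|q|\leq\ell$ we have $\psi(q)=1$ and $\mu^{-5/4}\geq c\,\omega^{5/6}$. Where $|q|>\ell$ we have $Q\geq\omega^{4/3}$. Hence
\[
\omega^{5/6}\|\theta\|\leq C\|\mu^{-5/4}w(0)\|+\omega^{-1/2}\|Q\theta\|.
\]
Next, $\mu\leq\kappa\ell Q/\omega$ and $Q\geq\omega$, so $\omega^{7/6}Q^{-1}\leq C\mu^{-1/4}$. Also $Q\geq\omega^2/4$ where $\psi(q)\neq1$. By \eqref{eq:cauchy},
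\[
\omega^{7/6}\|Q^{-1}\partial_\nu u\|\leq C\left\{\|\mu^{-1/4}w'(0)\|+\omega^{1/6}\|\theta\|+\|\partial_\nu u\|\right\}.
\]
Now \eqref{eq:trace} follows from \eqref{eq:rough} and \eqref{eq:weighted}.
\end{proof}

We turn to estimates on the whole of $\tO$. For $u\in H^2(\tO)$, set
\[
[u]_\omega\triangleq\|u\|_{1,\omega}+\omega\|u\|_\Sigma+\|\partial_\nu u\|+\omega^{7/6}\|Q_\omega^{-1}\partial_\nu u\|.
\]

\begin{proposition}\label{prop:global}
There is $\omega_0\geq1$ such that, for $\omega\geq\omega_0$ and $u\in H^2(\tO)$ with $\theta=u_{|\Gamma_0}\in H^2(\Gamma_0)$,
\begin{equation}\label{eq:global}
[u]_\omega\leq C\left\{\|P_\omega u\|+\|\Rob_\omega u\|+\omega^{-1/6}\|Q\theta\|\right\}.
\end{equation}
If moreover $P_\omega u=0$, $\Rob_\omega u=0$ and $\theta$ has spectrum in $[\omega,\omega+1]$, then
\begin{equation}\label{eq:flux}
\im(\partial_\nu u,\theta)\geq c\,\omega^{2/3}\|\theta\|^2.
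\end{equation}
\end{proposition}

\begin{proof}
Write $e=\|P_\omega u\|+\|\Rob_\omega u\|$ and take $\beta=(1+y)\nabla y$. By the curvature assumption,
\[
J_\beta=\nabla y\otimes\nabla y+(1+y)\nabla^2y\geq c_0>0\quad\text{on }\tO.
\]
With $n=\dive\beta-c_0$, add to \eqref{eq:rellich} the identity
\[
\int_{\tO}n(|\nabla u|^2-\omega^2|u|^2)\,\d x=\re\left\{(P_\omega u,nu)-(\nabla n\cdot\nabla u,u)+(\partial_\nu u,nu)_{\partial\tO}\right\}.
\]
The left-hand side of the sum is at least $c_0(\|\nabla u\|^2+\omega^2\|u\|^2)$. On $\Sigma$ we have $\beta=(1+R)\nu$, so the tangential derivatives have a favorable sign there, and $\|\partial_\nu u\|_\Sigma\leq e+2\omega\|u\|_\Sigma$. On $\Gamma_0$ we use \eqref{eq:rellich0}. For large $\omega$, Young's inequality gives
\[
\|u\|_{1,\omega}\leq C\left\{e+\omega\|u\|_\Sigma+\omega^{-1/2}\|Q\theta\|\right\}.
\]
By Proposition \ref{prop:trace},
\begin{equation}\label{eq:obs}
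[u]_\omega+\omega^{5/6}\|\theta\|\leq C\left\{e+\omega\|u\|_\Sigma+\omega^{-1/3}\|Q\theta\|\right\}.
\end{equation}
The imaginary part of Green's formula reads
\begin{equation}\label{eq:green}
\omega\|u\|_\Sigma^2=\im\left\{(P_\omega u,u)+(\Rob_\omega u,u)_\Sigma+(\partial_\nu u,\theta)\right\}.
\end{equation}
Hence $\omega^2\|u\|_\Sigma^2\leq[u]_\omega(e+\omega^{-1/6}\|Q\theta\|)$. Inserting this in \eqref{eq:obs} yields \eqref{eq:global}.

Under the additional assumptions, $e=0$ and $\|Q\theta\|\leq4\omega\|\theta\|$. Then \eqref{eq:obs} gives $\omega^{5/6}\|\theta\|\leq C\omega\|u\|_\Sigma$ for large $\omega$, and \eqref{eq:flux} follows from \eqref{eq:green}.
\end{proof}

The map $u\mapsto(P_\omega u,\Rob_\omega u,u_{|\Gamma_0})$ is Fredholm of index zero from $H^2(\tO)$ to $L^2(\tO)\times H^{1/2}(\Sigma)\times H^{3/2}(\Gamma_0)$. For $\omega\geq\omega_0$ it is injective by \eqref{eq:global}, so it has an inverse that depends smoothly on $\omega$. Let $U_\omega\theta$ be the solution of
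\[
P_\omega u=0,\qquad\Rob_\omega u=0,\qquad u_{|\Gamma_0}=\theta.
\]
Its derivative $u_1=\partial_\omega U_\omega\theta$ vanishes on $\Gamma_0$ and satisfies $P_\omega u_1=2\omega u$ and $\Rob_\omega u_1=-\i u_{|\Sigma}$. Two applications of \eqref{eq:global} give
\begin{equation}\label{eq:poisson}
[U_\omega\theta]_\omega+[\partial_\omega U_\omega\theta]_\omega\leq C\omega^{-1/6}\|Q_\omega\theta\|,\qquad\theta\in H^2(\Gamma_0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We construct quasimodes that do not reach the controller, and then correct them for (ii).

\textbf{Step 1: Quasimodes near the membrane.}
Fix $r$ with $\overline{\Omega_r}\subset\Omega\cup\Gamma_0$, and a smooth cutoff $\chi_0(y)$ equal to $1$ near $0$ and supported in $[0,r)$. For $\theta\in H^2(\Gamma_0)$ and $g\in L^2(\Gamma_0)$, put
\[
\mathcal Y\theta\triangleq[\chi_0U_\omega\theta,\ \i\omega\chi_0U_\omega\theta,\ 0],\qquad\iota g\triangleq[0,(0,g),0].
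\]
The state $\mathcal Y\theta$ vanishes near $\Gamma_1$ and has $\zeta=0$. It therefore belongs to $\D(\A)$ for every controller. By \eqref{eq:graph} and \eqref{eq:poisson},
\begin{equation}\label{eq:lift}
\|\mathcal Y\theta\|\leq C\|Q\theta\|,\qquad\|(\A+\i\omega)\mathcal Y\theta-\iota(L-\omega^2)\theta\|\leq C\omega^{-1/6}\|Q\theta\|.
\end{equation}
Take $\omega=\lambda_j$ large and $X=\mathcal Y(e_j/\omega)=[u,\i\omega u,0]$. The membrane velocity of $X$ is $\i e_j$, and $\|Q(e_j/\omega)\|=1$. Thus $\|(\A+\i\omega)X\|\leq C\omega^{-1/6}$ and $\|(\A+1)X\|\leq C\omega$. Since the semigroup is bounded, differentiating $e^{-\i\omega t}\S_tX$ gives
\begin{equation}\label{eq:life1}
\|\S_tX-e^{\i\omega t}X\|\leq Ct\omega^{-1/6}.
\end{equation}

\textbf{Step 2: Correction by the clamped loop.}
Assume that the clamped loop has type $a<1/6$. Let
\[
X'=[u',\i\omega u',\zeta']\triangleq-(\A_D+\i\omega)^{-1}[0,(P_\omega u,0),0].
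\]
By \eqref{eq:criterion}, $\|X'\|\leq C\omega^{a-1/6}$. Elliptic regularity for the Dirichlet problem gives $u'\in H^2(\Omega_r)$. Hence $X'\in\D(\A)$ and $\A X'=\A_DX'+\iota\partial_\nu u'$. It follows that
\[
(\A+\i\omega)(X+X')=\iota g,\qquad g\triangleq\partial_\nu(u+u').
\]
The function $u+u'$ has trace $e_j/\omega$ and satisfies $P_\omega(u+u')=0$ and $\|u+u'\|_{1,\omega}\leq C\omega^{a-1/6}$. Proposition \ref{prop:trace} gives
\[
\|g\|\leq C\omega^{a-1/6},\qquad\omega\|Q^{-1}g\|\leq C\omega^{a-1/3}.
\]
Let $\theta''=-(L-\omega^2+\i\omega)^{-1}g$ and $X''=\mathcal Y\theta''$. Then $\|Q\theta''\|\leq\sqrt2\|g\|$ and
\[
\|g+(L-\omega^2)\theta''\|=\omega\|\theta''\|\leq\sqrt2\,\omega\|Q^{-1}g\|.
\]
By \eqref{eq:lift},
\[
\|X'+X''\|\leq C\omega^{a-1/6},\qquad\|(\A+\i\omega)(X+X'+X'')\|\leq C\omega^{a-1/3}.
\]
Arguing as for \eqref{eq:life1}, we obtain
\begin{equation}\label{eq:life2}
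\|\S_tX-e^{\i\omega t}X\|\leq C\left\{t\omega^{a-1/3}+\omega^{a-1/6}\right\}.
\end{equation}

\textbf{Step 3: Conclusion.}
Let $b=1/6$ in case (i) and $b=1/3-a$ in case (ii). Let $C_1$ be a large constant. By Weyl's law, for each $t\geq1$ we can choose $\omega=\lambda_j$ in $[C_1t^{1/b},2C_1t^{1/b}]$. If $C_1$ is large enough, the right-hand side of \eqref{eq:life1}, respectively \eqref{eq:life2}, is at most $1/2$. The membrane velocity of $\S_tX$ then has norm at least $1/2$, whereas $\|(\A+1)X\|\leq Ct^{1/b}$.
\end{proof}

\section{Controller design and well-posedness}\label{sec:design}

Fix an integer $k_0\geq\omega_0$. Let
\[
Z\triangleq\ran\one_{[k_0,\infty)}(\Lambda),\qquad Z^s\triangleq Z\cap H^s(\Gamma_0),
\]
where $Z^s$ has the norm $\|\Lambda^sz\|$. To each mode $e_j\in Z$ we attach the real standing wave
\[
Te_j\triangleq\lambda_j^{1/6}\im U_{\lambda_j}e_j,
\]
and we extend $T$ complex-linearly to finite sums. Since $e_j$ is real,
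\begin{equation}\label{eq:intertwine}
-\Delta Tz=TLz\ \text{ in }\tO,\qquad Tz=0\ \text{ on }\Gamma_0.
\end{equation}

\begin{proposition}\label{prop:T}
The operator $T$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\chi(y)$ is smooth and vanishes near $R$, then $\chi T$ extends to a bounded operator $Z\to L^2(\tO)$, $Z^1\to H^1_0(\tO)$ and $Z^2\to H^2(\tO)$.
\item There is $\eta_0\in(0,1]$ such that, if $\lambda\geq k_0$ and $z$ has spectrum in $[\lambda,\lambda+\eta_0]$,
\begin{equation}\label{eq:coupling}
\re(\partial_\nu Tz,z)\geq c\,\lambda^{5/6}\|z\|^2.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We first work on short spectral intervals and then sum.

\textbf{Step 1: Freezing the frequency.}
For $s\geq k_0$, define the linear operator
\[
T_sz\triangleq\frac{s^{1/6}}{2\i}\left(U_sz-\overline{U_s\overline z}\right),
\]
so that $Te_j=T_{\lambda_j}e_j$. Let $z$ have spectrum in $[\lambda,\lambda+\eta]$, where $\lambda\geq k_0$ and $\eta\leq1$. Checking on each $e_j$, we see that
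\[
Tz=T_\lambda z+\int_\lambda^{\lambda+\eta}(\partial_sT_s)\one_{(s,\infty)}(\Lambda)z\,\d s.
\]
For $|s-\lambda|\leq1$, the norms $[\cdot]_s$ and $[\cdot]_\lambda$ are uniformly equivalent, and $\|Q_sz\|\leq C\lambda\|z\|$. These norms are invariant under conjugation. Hence \eqref{eq:poisson} gives
\begin{equation}\label{eq:window}
[Tz]_\lambda\leq C\lambda\|z\|,\qquad[Tz-T_\lambda z]_\lambda\leq C\eta\lambda\|z\|.
\end{equation}

\textbf{Step 2: Positivity.}
Green's formula without conjugation shows that $\int_{\Gamma_0}(\partial_\nu U_\lambda\theta_1)\theta_2\,\d\sigma$ is symmetric in $\theta_1,\theta_2$. Together with \eqref{eq:flux}, this gives
\[
(\partial_\nu T_\lambda z,z)=\lambda^{1/6}\im(\partial_\nu U_\lambda z,z)\geq c\,\lambda^{5/6}\|z\|^2.
\]
By \eqref{eq:window},
\[
|(\partial_\nu(T-T_\lambda)z,z)|\leq\lambda^{-7/6}[Tz-T_\lambda z]_\lambda\|Q_\lambda z\|\leq C\eta\lambda^{5/6}\|z\|^2.
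\]
Taking $\eta=\eta_0$ small proves (ii).

\textbf{Step 3: Almost orthogonality.}
Let $z$ be a finite sum of modes in $Z$. For integers $k\geq k_0$, put $z_k=\one_{[k,k+1)}(\Lambda)z$ and $u_k=\chi Tz_k\in H^2\cap H^1_0(\tO)$. By \eqref{eq:intertwine},
\[
P_ku_k=\chi T(L-k^2)z_k-[\Delta,\chi]Tz_k.
\]
So \eqref{eq:window} gives $k\|u_k\|+\|P_ku_k\|\leq Ck\|z_k\|$.

Let $c_{kn}$ be the coefficients of $u_k$ in an orthonormal basis of Dirichlet eigenfunctions of $\tO$, with eigenvalues $\gamma_n^2$. For $s\in\{0,1\}$, $\gamma\geq0$ and $k\geq1$, we have
\[
\gamma^s(1+|\gamma-k|)\leq k^{s-1}(k+|\gamma^2-k^2|).
\]
By the Cauchy--Schwarz inequality in $k$,
\[
\sum_n\gamma_n^{2s}\Big|\sum_kc_{kn}\Big|^2\leq C\sum_{k,n}\gamma_n^{2s}(1+|\gamma_n-k|)^2|c_{kn}|^2\leq C\sum_kk^{2s}\|z_k\|^2.
\]
This proves the first two bounds in (i). The third follows from elliptic regularity and the identity $-\Delta\chi Tz=\chi TLz-[\Delta,\chi]Tz$, where the last term is estimated with a larger cutoff.
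\end{proof}

From now on, $\chi(y)$ is a real smooth cutoff equal to $1$ for $y\leq R-2$ and to $0$ for $y\geq R-1$. For a small $\eps>0$, define
\[
W\triangleq\eps\chi T,\qquad F\triangleq-\eps[\Delta,\chi]T,\qquad M\triangleq1-W^*W,
\]
where $W^*:L^2(\tO)\to Z$ is the adjoint of $W$. Then
\begin{equation}\label{eq:WF}
-\Delta Wz=WLz+Fz,\qquad z\in Z^2.
\end{equation}
The function $Fz$ is supported in the layer $\{R-2\leq y\leq R-1\}$, which lies in $\Omega'\triangleq\tO\setminus\overline\Omega$. Integration by parts gives $(u,Fz)=\eps([\Delta,\chi]u,Tz)$. By Proposition \ref{prop:T}, the formula $(F^*u,z)=(u,Fz)$ therefore defines $F^*u\in Z$ for $u\in H^1(\tO)$. It depends only on the values of $u$ in the layer. Moreover,
\begin{equation}\label{eq:small}
\|W\|_{Z\to L^2}+\|W\|_{Z^1\to H^1}+\|F\|_{Z^1\to L^2}+\|F^*\|_{H^1\to Z}\leq C\eps.
\end{equation}
We take $\eps$ small enough that $M\geq1/2$.

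Given $a\in[0,1/6]$, the controller extends $u$ to $\Omega'$, with $u$ and its normal derivative continuous across $\Gamma_1$, by the equations
\begin{subequations}\label{eq:design}
\begin{align}
&\partial_{tt}u-\Delta u=Fz&&\text{in }\Omega',\\
&\partial_\nu u+u=-\partial_tu&&\text{on }\Sigma,\\
&M(\ddot z+Lz)+\Lambda^{-a}\dot z=F^*(u-Wz)&&\text{in }Z.
\end{align}
\end{subequations}
This has the form \eqref{eq:controller} with
\[
\zeta=(u_{|\Omega'},\partial_tu_{|\Omega'},z,\dot z)\in\mathcal Z\triangleq H^1(\Omega')\times L^2(\Omega')\times Z^1\times Z,
\]
and $\mathcal C_0$ expresses that the two traces of $u$ on $\Gamma_1$ agree. To see the tuning, drop the term $\Lambda^{-a}\dot z$. Then, by \eqref{eq:WF}, $z=e^{\i\lambda_jt}e_j$ and $u=Wz$ solve the clamped loop exactly.

\begin{proposition}\label{prop:wp}
For small $\eps$, the controller \eqref{eq:design} is passive. Both $-\A$ and $-\A_D$ generate contraction semigroups for the norm $(2E+2E_c)^{1/2}$, and neither has spectrum on $\i\R$.
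\end{proposition}

\begin{proof}
\textbf{Step 1: Stored energy.}
Let $K=ML+F^*W$ on $Z^2$. By \eqref{eq:WF}, for $z\in Z^2$ and $z'\in Z^1$, the product $(Kz,z')$ equals
\[
k(z,z')\triangleq(\Lambda z,\Lambda z')-(\nabla Wz,\nabla Wz')+(Fz,Wz')+(Wz,Fz').
\]
For small $\eps$, \eqref{eq:small} shows that $k$ is a coercive Hermitian form on $Z^1$. It also shows that $\|KL^{-1}-1\|\leq C\eps^2<1$, so $K$ maps $Z^2$ onto $Z$. Hence $K$, with domain $Z^2$, is the operator associated with $k$. Define
\[
2E_c\triangleq\|\partial_tu\|_{\Omega'}^2+\|\nabla u\|_{\Omega'}^2+\|u\|_\Sigma^2+(M\dot z,\dot z)+k(z,z)-2\re(Fz,u).
\]
Poincar\'e's inequality on $\{R-2<y<R\}$ gives
\[
|(Fz,u)|\leq C\eps\|\Lambda z\|\left(\|\nabla u\|_{\Omega'}+\|u\|_\Sigma\right).
\]
So $E_c\geq0$ for small $\eps$. By Poincar\'e's inequality on $\tO$, the sum $E+E_c$ is equivalent to the squared norm of $\X$. Green's formula on $\Omega'$ gives
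\[
\frac{\d E_c}{\d t}=-\re(\partial_\nu u,\partial_tu)_{\Gamma_1}-\|\partial_tu\|_\Sigma^2-\|\Lambda^{-a/2}\dot z\|^2,
\]
which implies \eqref{eq:passive}.

\textbf{Step 2: Variational form.}
Let $\widetilde V$ and $\widetilde H$ be the spaces $V$ and $H$ built on $\tO$. Gluing along $\Gamma_1$ identifies $\X$ with $\mathsf V\times\mathsf H$, where $\mathsf V=\widetilde V\times Z^1$ and $\mathsf H=\widetilde H\times Z$. Let $\mathsf m$, $\mathsf d$, $\mathsf k$ be the Hermitian forms whose values at $\xi=(u,z)$ are
\begin{align*}
\mathsf m(\xi,\xi)&=\|u\|_{\widetilde H}^2+(Mz,z),\qquad\mathsf d(\xi,\xi)=\|u\|_\Sigma^2+\|\Lambda^{-a/2}z\|^2,\\
\mathsf k(\xi,\xi)&=\|\nabla u\|_{\tO}^2+\|\nabla_\Gamma u\|_{\Gamma_0}^2+\|u\|_\Sigma^2+k(z,z)-2\re(Fz,u).
\end{align*}
We use $\mathsf k$ and $\mathsf m$ as scalar products on $\mathsf V$ and $\mathsf H$. By Green's formula, $\A[X_0,X_1]=[Y_0,Y_1]$ is equivalent to
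\begin{equation}\label{eq:var}
X_1=-Y_0,\qquad\mathsf k(X_0,\xi)+\mathsf d(X_1,\xi)=\mathsf m(Y_1,\xi)\quad\text{for all }\xi\in\mathsf V.
\end{equation}
In particular,
\begin{equation}\label{eq:dissip}
\re(\A X,X)=\mathsf d(X_1,X_1)\geq0.
\end{equation}
By the Riesz theorem, \eqref{eq:var} defines a bounded inverse of $\A$. Thus $\A$ is maximal monotone, and the Lumer--Phillips theorem applies. The inverse is compact, because the embedding $\mathsf V\to\mathsf H$ and the trace map $\widetilde V\to L^2(\Sigma)$ are compact.

If $X\in\D(\A)$ and $X_0=(u,z)$, then $z\in Z^2$ by Step 1. As in \cite{Van22}, elliptic regularity gives in turn $u_{|\Gamma_0}\in H^{3/2}(\Gamma_0)$, $u\in H^2(\tO)$ and $u_{|\Gamma_0}\in H^2(\Gamma_0)$.

\textbf{Step 3: Spectrum.}
It remains to exclude eigenvalues $-\i\omega$ with $\omega\in\R\setminus\{0\}$. For such an eigenvector, \eqref{eq:dissip} gives $z=0$ and $u=0$ on $\Sigma$. Then $P_\omega u=0$ in $\tO$ and $\partial_\nu u=0$ on $\Sigma$. Since $\tO$ is connected, unique continuation gives $u=0$.

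Steps 2 and 3 apply to $\A_D$ after restricting the forms to the subspaces of $\mathsf V$ and $\mathsf H$ with zero $\Gamma_0$-component.
\end{proof}

\section{Resolvent estimates and optimal decay rates}\label{sec:resolvent}

\begin{proposition}\label{prop:resolvent}
Let $a\in[0,1/6]$ and let $\eps>0$ be small enough. For the controller \eqref{eq:design}, as $|\omega|\to\infty$,
\[
\|(\A_D+\i\omega)^{-1}\|=O(|\omega|^a),\qquad\|(\A+\i\omega)^{-1}\|=O(|\omega|^{1/3-a}).
\]
\end{proposition}

We first deduce the theorem from it.

\begin{proof}[Proof of Theorem \ref{th:upper}]
The controller \eqref{eq:design} is passive and admissible by Proposition \ref{prop:wp}. Propositions \ref{prop:wp} and \ref{prop:resolvent} verify \eqref{eq:criterion} for both loops, with the stated types. The lower bound for $a=1/6$ is Theorem \ref{th:lower}(i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:resolvent}]
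Let $b=a$ for the clamped loop and $b=1/3-a$ for the closed loop. Steps 1 to 3 treat both, and we write $\A$ for either operator. It commutes with complex conjugation, so estimates at $\omega$ and $-\omega$ are equivalent. We take $\omega$ positive and large.

\textbf{Step 1: Reduction to forces.}
We claim that it is enough to prove
\begin{equation}\label{eq:forces}
\|(\A+\i\omega)^{-1}[0,Y_1]\|\leq C\omega^b\|Y_1\|_{\mathsf H}.
\end{equation}
Assume \eqref{eq:forces} and let $(\A+\i\omega)X=Y$. By \eqref{eq:var},
\begin{equation}\label{eq:varomega}
\i\omega X_0=X_1+Y_0,\qquad\mathsf k(X_0,\xi)+\mathsf d(X_1,\xi)+\i\omega\mathsf m(X_1,\xi)=\mathsf m(Y_1,\xi).
\end{equation}
Write $(\A-\i\omega)^{-1}[0,X_1]=[X_0',-\i\omega X_0']$. Testing the equation for $X_0'$ with $X_1$, and then \eqref{eq:varomega} with $X_0'$, gives
\begin{align*}
\|X_1\|_{\mathsf H}^2&=\mathsf k(X_1,X_0')+\i\omega\mathsf d(X_1,X_0')-\omega^2\mathsf m(X_1,X_0')\\
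&=\i\omega\mathsf m(Y_1,X_0')-\mathsf k(Y_0,X_0').
\end{align*}
By \eqref{eq:forces} at $-\omega$, we get $\|X_1\|_{\mathsf H}\leq C\omega^b\|Y\|$. Next, \eqref{eq:varomega} with $\xi=X_0$ gives
\[
\|X_0\|_{\mathsf V}^2=\mathsf m(Y_1,X_0)-\mathsf d(X_1,X_0)+\mathsf m(X_1,X_1+Y_0).
\]
By \eqref{eq:dissip}, $|\mathsf d(X_1,X_0)|\leq C\|Y\|^{1/2}\|X\|^{3/2}$. Hence $\|X\|\leq C(\|X_1\|_{\mathsf H}+\|Y\|)$, which proves the claim.

\textbf{Step 2: Stationary equations.}
Suppose that \eqref{eq:forces} fails. Then there is a sequence $\omega\to+\infty$, whose index we omit, with states $X=[X_0,\i\omega X_0]\in\D(\A)$ such that
\[
\|X\|=1,\qquad\delta\triangleq\|(\A+\i\omega)X\|=o(\omega^{-b}).
\]
Write $X_0=(u,z)$ and
\[
\theta\triangleq u_{|\Gamma_0},\qquad p\triangleq u-Wz,\qquad\rho\triangleq(L-\omega^2)z.
\]
By \eqref{eq:WF}, $P_\omega Wz=W\rho+Fz$. The equations become
\begin{subequations}
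\begin{align}
&P_\omega p=f-W\rho,\qquad\Rob_\omega p=0,\qquad p_{|\Gamma_0}=\theta,\label{eq:p}\\
&M\rho+\i\omega\Lambda^{-a}z=F^*p+e,\label{eq:z}\\
&(L-\omega^2)\theta+\partial_\nu u=g,\label{eq:theta}
\end{align}
\end{subequations}
with $\|f\|+\|e\|+\|g\|\leq C\delta$. For the clamped loop, \eqref{eq:theta} is replaced by $\theta=0$.

Applying \eqref{eq:global} to $Wz'$ and using \eqref{eq:WF} and \eqref{eq:small}, we also have
\begin{equation}\label{eq:Wz}
[Wz']_\omega\leq C\|Qz'\|\quad\text{for all }z'\in Z^2.
\end{equation}
Consequently,
\begin{equation}\label{eq:total}
1=\|X\|\leq C\left\{[p]_\omega+\|Qz\|+\|Q\theta\|\right\}.
\end{equation}
We shall show that the right-hand side tends to zero.

\textbf{Step 3: Estimates of the oscillators and of the interior.}
By \eqref{eq:dissip}, $\omega^2\|\Lambda^{-a/2}z\|^2\leq\delta$. Outside the spectral interval $[\omega/2,2\omega]$ we have $|L-\omega^2|\geq3\omega^2/4$. Splitting $z$ accordingly gives
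\begin{equation}\label{eq:damped}
\begin{aligned}
\omega\|z\|&\leq C\left\{\omega^{a/2}\delta^{1/2}+\omega^{-1}\|\rho\|\right\},\\
\omega\|\Lambda^{-a}z\|&\leq C\left\{\omega^{-a/2}\delta^{1/2}+\omega^{-1}\|\rho\|\right\}.
\end{aligned}
\end{equation}
We apply \eqref{eq:global} to \eqref{eq:p}, and use \eqref{eq:small} and $M\geq1/2$ in \eqref{eq:z}:
\begin{align*}
[p]_\omega&\leq C\left\{\eps\|\rho\|+\delta+\omega^{-1/6}\|Q\theta\|\right\},\\
\|\rho\|&\leq C\left\{\eps[p]_\omega+\delta+\omega\|\Lambda^{-a}z\|\right\}.
\end{align*}
The constant here depends neither on $\eps$ nor on the sequence. Our last requirement on $\eps$ is $C\eps\leq1/2$. For large $\omega$ we then obtain
\begin{equation}\label{eq:prho}
[p]_\omega+\|\rho\|\leq C\left\{\delta+\omega^{-a/2}\delta^{1/2}+\omega^{-1/6}\|Q\theta\|\right\}.
\end{equation}

For the clamped loop, $\theta=0$ and $\delta=o(\omega^{-a})$. By \eqref{eq:damped} and \eqref{eq:prho}, both $[p]_\omega$ and $\|Qz\|\leq\omega\|z\|+\|\rho\|$ tend to zero. This contradicts \eqref{eq:total} and proves the first estimate of the proposition.

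\textbf{Step 4: Localization of the membrane.}
We now consider the closed loop, so that $\delta=o(\omega^{a-1/3})$. Since $a\leq1/6$,
\[
\delta+\omega^{-a/2}\delta^{1/2}=o(\omega^{-1/6}),\qquad\omega^{a/2}\delta^{1/2}=o(1).
\]
By \eqref{eq:theta}, \eqref{eq:Wz}, \eqref{eq:damped} and \eqref{eq:prho},
\[
\|Q\theta\|\leq\omega\|\theta\|+\|g\|+[p]_\omega+[Wz]_\omega\leq C+C\omega^{-1/6}\|Q\theta\|.
\]
Thus $\|Q\theta\|=O(1)$. The same inequalities now give
\begin{equation}\label{eq:littleo}
[p]_\omega+\|Qz\|+[u]_\omega=o(1),\qquad\omega\|\Lambda^{-a}z\|=o(\omega^{-1/6}).
\end{equation}

Let $\varphi\triangleq\one_{[\omega-\eta_0/2,\,\omega+\eta_0/2]}(\Lambda)\theta$. For large $\omega$ it belongs to $Z^2$, and $\omega\|\varphi\|\leq\|Q\varphi\|=O(1)$. Outside this spectral interval $Q\leq C|L-\omega^2|$, and inside it $Q\leq C\omega$. Therefore \eqref{eq:theta} and \eqref{eq:littleo} give
\begin{align}
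\|Q(\theta-\varphi)\|&\leq C\left\{\|g\|+\|\partial_\nu u\|\right\}=o(1),\label{eq:off}\\
\|(L-\omega^2)\varphi\|&\leq\|g\|+C\omega\|Q^{-1}\partial_\nu u\|=o(\omega^{-1/6}).\label{eq:on}
\end{align}

\textbf{Step 5: Estimate of the coupling term.}
The function $W\varphi$ vanishes on $\Gamma_0$ and near $\Sigma$. By Green's formula, \eqref{eq:p} and \eqref{eq:WF},
\begin{align*}
(\theta,\partial_\nu W\varphi)&=(P_\omega p,W\varphi)-(p,P_\omega W\varphi)\\
&=(W^*f-W^*W\rho-F^*p,\varphi)-(W^*p,(L-\omega^2)\varphi).
\end{align*}
We eliminate $F^*p$ with \eqref{eq:z}. Because $W^*W+M=1$, the terms containing $\rho$ add up to $-(\rho,\varphi)=-(z,(L-\omega^2)\varphi)$. Hence
\[
(\theta,\partial_\nu W\varphi)=(W^*f+e-\i\omega\Lambda^{-a}z,\varphi)-(z+W^*p,(L-\omega^2)\varphi).
\]
The norms of $\varphi$, $z$ and $p$ in $L^2$ are $O(\omega^{-1})$. By \eqref{eq:littleo}, \eqref{eq:on} and $\delta=o(\omega^{-1/6})$, both products on the right are $o(\omega^{-7/6})$. Moreover, \eqref{eq:Wz} and \eqref{eq:off} give
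\[
|(\theta-\varphi,\partial_\nu W\varphi)|\leq\omega^{-7/6}\|Q(\theta-\varphi)\|\,[W\varphi]_\omega=o(\omega^{-7/6}).
\]
It follows that
\begin{equation}\label{eq:final}
(\varphi,\partial_\nu W\varphi)=o(\omega^{-7/6}).
\end{equation}

\textbf{Step 6: Conclusion.}
Near $\Gamma_0$ we have $W\varphi=\eps T\varphi$. By \eqref{eq:coupling} with $\lambda=\omega-\eta_0/2$, the real part of the left-hand side of \eqref{eq:final} is at least $c\,\eps\,\omega^{5/6}\|\varphi\|^2$. Thus $\omega\|\varphi\|=o(1)$, and \eqref{eq:off} gives $\|Q\theta\|=o(1)$. Together with \eqref{eq:littleo}, this contradicts \eqref{eq:total}.
\end{proof}

\end{document}
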